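# A two-step Gauss-Seidel method with learned column pairs and a near-optimal iteration count for linear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao, Lu and Yin bounded the convergence factor of the two-step randomized Gauss-Seidel (TRGS) method, which minimizes a least squares residual over two random columns at a time. We keep their update, learn the column pairs during the iteration, and restart periodically. Let the $m\times n$ coefficient matrix have full column rank, with $m>n\ge2$, and let $1-\Gamma$ be the worst-case one-step factor of the best pair. From the worst initial guess, every method built from exact two-column steps and averaging needs at least $1/(4\Gamma)$ steps to halve the error. Our method halves the root-mean-square error in $O(\log^3 n/\Gamma)$ iterations, and in $O(\varepsilon^{-3}/\Gamma)$ iterations if $m\ge n^{1+\varepsilon}$. It also always satisfies the TRGS bound. An iteration costs $O(m)$ amortized operations, and the Gram matrix is never formed. The guarantee requires a randomized setup of cost $O(mn\log n)$, which succeeds with high probability, and an estimate of $\Gamma$, which can be dispensed with at a logarithmic cost.

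**Keywords:** linear least-squares problem; two-step iterative method; Gauss-Seidel; multiplicative weights; spanner; iteration lower bound

## 1. Introduction

This paper concerns the linear least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank and $m>n\ge 2$. The system $Ax=b$ may be inconsistent. The solution is $x_*=A^\dagger b$, and errors are measured in the norm $\|x\|_{A^TA}=\|Ax\|_2$.

The randomized Gauss-Seidel method of Leventhal and Lewis [2] minimizes (1.1) over one random coordinate per iteration. Following the two-subspace method of Needell and Ward [3], Liao, Lu and Yin [1] proposed the TRGS method. It draws two distinct columns successively, with probabilities proportional to their squared norms, and minimizes over both coordinates in $O(m)$ operations. Their main result [1, Theorem 2] is that each step multiplies the mean squared error by at most

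$$\Psi_{TRGS}=\Big(1-\frac{\lambda_{min}}{\tau_{max}}\Big)\Big(1-\frac{\lambda_{min}}{\|A\|_F^2}\Big)-\frac{\lambda_{min}\,\gamma\,\tau_{min}}{\|A\|_F^2\,\tau_{max}}. \tag{1.2}$$

Here $\lambda_{min}=\lambda_{min}(A^TA)$, and $\tau_{min},\tau_{max}$ are the extreme values of $\|A\|_F^2-\|A_i\|_2^2$ over the columns $A_i$. The constant $\gamma$ is the minimum of $t^2(1-t)/(1+t)$ over $t\in\{\delta,\Delta\}$, where $\delta$ and $\Delta$ are the smallest and largest absolute correlations of two distinct columns.

Sharper bounds are known for fixed sampling distributions. Gower and Richtárik [4] identified the exact one-step factor and expressed the best probabilities as a semidefinite program. Uniform blocks and fixed partitions are analyzed in [5, 6]. Rodomanov and Kropotov [7] obtained the factor $1-\lambda_{min}/(\|A\|_F^2-\|A\|_2^2)$ for pairs drawn by volume sampling; see [8] for the Kaczmarz version. Xie and Yang [9] recently refined the bounds for arbitrary fixed distributions and trained such distributions numerically.

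Greedy rules [10–12] go further. The best pair for the current residual gives a factor $1-\Gamma$, defined in Section 2, that is at least as good as the one-step factor of every fixed distribution. However, a direct search for this pair needs the Gram matrix $A^TA$, and then inspects order $n^2$ pairs per iteration. Cheaper adaptive rules for single coordinates have been based on nearest neighbor search [13] and on bandits [14].

We obtain the greedy rate, up to a factor $\Theta$, at the cost per iteration of TRGS and without the Gram matrix. The resulting learned two-step Gauss-Seidel (LTGS) method runs in epochs. With a suitable epoch length and a successful setup, its mean-square convergence factor per iteration, measured at the ends of epochs, is at most

$$\min\Big\{\Psi_{TRGS},\ 1-\frac{\Gamma}{5\Theta}\Big\}.$$

Here $\Theta=O(\log^3n)$ in general, and $\Theta=O(\varepsilon^{-3})$ if $m\ge n^{1+\varepsilon}$ with $0<\varepsilon\le1$. A lower bound shows that the worst-case number of iterations needed to halve the error is then optimal up to $O(\Theta)$ on every matrix. This comparison includes all choices of pairs, whether random, cyclic or adaptive, however unevenly they use the columns.

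The ingredients have earlier sources.

- Multiplicative weights driven by sampled rows go back to Grigoriadis and Khachiyan [15]. The squared-entry sampling and the clipping that we use are due to Clarkson, Hazan and Woodruff [16].
- Sampling the difference from a reference point is taken from Carmon, Jin, Sidford and Tian [17].
- Our list of pairs is a graph spanner [18, 19]. Spanners were combined with soft-max methods for transshipment in [20].
- The inequality behind the lower bound is Sen's noncommutative union bound [21].

The contribution is the convergence theorem for exact two-column steps. It rests on reducing all pairs to $O(m)$ directions, and on an analysis that needs no estimate of the error norm and loses no logarithm for polynomially tall matrices.

Section 2 defines $\Gamma$ and proves the lower bound. Section 3 presents LTGS and the main theorem. Section 4 compares the methods on two explicit families, and Section 5 concludes. The main theorem is proved in the appendix.

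## 2. The greedy two-step Gauss-Seidel method

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal R(A)$ for the range of $A$, $e_i$ for a coordinate vector, and $a_i=A_i/\|A_i\|$. For a pair $S=\{i,j\}$ of distinct indices, $P_S$ is the orthogonal projector onto $\mathrm{span}\{a_i,a_j\}$.

A point $x$ has residual $r=b-Ax$ and error vector $z=A(x_*-x)\in\mathcal R(A)$. The difference $r-z=b-Ax_*$ is orthogonal to $\mathcal R(A)$. Consequently $v^Tr=v^Tz$ for $v\in\mathcal R(A)$, and $\|r\|^2-\|z\|^2$ does not depend on $x$.

With $\mu=a_i^Ta_j$, the *step on* $S=\{i,j\}$ is the TRGS update

$$x^+=x+\frac{a_i^Tr-\mu\, a_j^Tr}{(1-\mu^2)\|A_i\|}\,e_i+\frac{a_j^Tr-\mu\, a_i^Tr}{(1-\mu^2)\|A_j\|}\,e_j. \tag{2.1}$$

It satisfies

$$z^+=(I-P_S)z,\qquad \|z^+\|^2=\|z\|^2-\|P_Sz\|^2. \tag{2.2}$$

For a probability distribution $q$ on pairs, define

$$\varphi(q)=\min_{z\in\mathcal R(A),\,\|z\|=1}\ \sum_Sq_S\|P_Sz\|^2,\qquad \Gamma=\min_{z\in\mathcal R(A),\,\|z\|=1}\ \max_S\|P_Sz\|^2 .$$

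The number $\Gamma$ is unchanged by rescaling the columns. The following known fact [4] is immediate from (2.2).

**Lemma 1.** *If $S$ is drawn from $q$, then $E\|z^+\|^2\le(1-\varphi(q))\|z\|^2$, with equality for some $z\ne0$.*

Let $q_0$ denote the distribution used by TRGS. Since the factor in Lemma 1 is the best one-step factor, [1, Theorem 2] gives $1-\varphi(q_0)\le\Psi_{TRGS}$.

**Lemma 2.** *We have $0<\Gamma\le 4/n$, and $\varphi(q)\le\Gamma$ for every $q$.*

*Proof.* An average is at most a maximum, so $\varphi(q)\le\Gamma$. Positivity follows from compactness, because the columns span $\mathcal R(A)$.

Let $c_i\in\mathcal R(A)$ be a unit vector orthogonal to all columns except the $i$th. For any signs, $z=\sum_i\pm c_i$ satisfies $\|P_Sz\|\le2$ for every pair $S$. The average of $\|z\|^2$ over all signs is $n$, so some choice has $\|z\|^2\ge n$. ∎

Our benchmark is Algorithm 1, the max-distance rule of [12] applied to pairs. By (2.2), it satisfies $\|z_k\|^2\le(1-\Gamma)^k\|z_0\|^2$.

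---

**Algorithm 1** Greedy two-step Gauss-Seidel method

**Input:** $A$, $b$, $x_0$

1. **for** $k=0,1,\dots$ **do**
2. Find a pair $S_k$ maximizing $\|P_S(b-Ax_k)\|$.
3. Obtain $x_{k+1}$ from $x_k$ by the step (2.1) on $S_k$.
4. **end for**

---

A *two-column method* is any procedure that starts from $x_0$ and forms each new point in one of two ways: by a step (2.1) from an earlier point, or as a convex combination of earlier points. The pairs and coefficients may be chosen in any manner, even with knowledge of $x_*$.

**Theorem 1.** *Suppose that a two-column method makes $K$ steps, on the pairs $S_1,\dots,S_K$. Then the error vector $z$ of every point it produces satisfies*

$$\|z-z_0\|^2\le\sum_{k=1}^K\|P_{S_k}z_0\|^2. \tag{2.3}$$

*This has two consequences.*

*(a) There is an $x_0\ne x_*$ from which every two-column method needs $K\ge1/(4\Gamma)$ steps to reach $\|z\|\le\|z_0\|/2$.*

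*(b) For each $q$ there is an $x_0\ne x_*$ from which a method drawing its pairs from $q$ needs $K\ge 1/(4\varphi(q))$ steps to reach $E\|z\|^2\le\|z_0\|^2/4$.*

*Proof.* For a step on $S$,

$$z^+-z_0=(I-P_S)(z-z_0)-P_Sz_0,$$

and the two terms on the right are orthogonal. Hence $\|z^+-z_0\|^2\le\|z-z_0\|^2+\|P_Sz_0\|^2$. Convex combinations remain in any ball about $z_0$ that contains the earlier error vectors. Induction gives (2.3).

For (a), let $z_0$ attain the minimum defining $\Gamma$. Then (2.3) gives $\|z\|\ge1-\sqrt{K\Gamma}$. For (b), let $z_0$ attain the minimum defining $\varphi(q)$. Taking expectations in (2.3) and using the triangle inequality in $L^2$ gives $(E\|z\|^2)^{1/2}\ge1-\sqrt{K\varphi(q)}$. ∎

## 3. Two-step Gauss-Seidel method with learned pairs

Algorithm 1 is expensive because there are order $n^2$ pairs and because their gains depend on the whole gradient $A^Tr_k$. We first replace the pairs by a list of $O(m)$ directions. We then score these directions using a few sampled rows per iteration. Put

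$$h=\Big\lceil\frac{\ln(2n)}{\ln(2m/n)}\Big\rceil,\qquad \ell=\ln(2n),\qquad B=\Big\lfloor\frac mn\Big\rfloor,\qquad \chi=1+\frac{\ell}{B}.$$

Consider the $2n$ points $\pm a_1,\dots,\pm a_n$. Call $\{y,y'\}$ *admissible* if $y$ and $y'$ come from different columns. We need estimates $d(y,y')$ with

$$\|y-y'\|\le d(y,y')\le2\|y-y'\|\quad\text{for all admissible }\{y,y'\}. \tag{3.1}$$

Given $\beta\in(0,1)$, let $\Omega$ be a $\nu\times m$ matrix with independent $N(0,1/\nu)$ entries, where $\nu=\lceil11\ln(2n^2/\beta)\rceil$. Set $d(y,y')=\sqrt2\,\|\Omega y-\Omega y'\|$.

The chi-square Chernoff bounds (see [22]) show that, for a fixed unit vector $u$, the event $\|\Omega u\|^2\notin[1/2,2]$ has probability at most $2e^{-\nu/11}$. Up to sign, there are fewer than $n^2$ differences $y-y'$. Thus (3.1) holds with probability at least $1-\beta$. Computing all the estimates costs $O(mn\log(n/\beta))$ operations.

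Now scan the admissible pairs in nondecreasing order of $d$. Keep $\{y,y'\}$ as an edge if its endpoints are not yet joined by a path of at most $2h-1$ kept edges. This is the spanner construction of [19], a variant of [18]. Each kept edge contributes the two vectors

$$v=\pm\frac{y-y'}{d(y,y')}$$

to a list $V$ of length $N$. We write $S(v)$ for the pair of columns involved in $v$, and store $v$ only through its indices and coefficients.

**Lemma 3.** *Assume (3.1). The list $V$ can be built from the estimates in $O(mn\log n)$ operations, and $N\le\min\{12m,4n^2\}$. Every $v\in V$ has $\|v\|\le1$, and*

$$\Big(\max_{v\in V}v^Tz\Big)^2\ge\frac{\Gamma}{8(2h-1)^2}\|z\|^2\qquad\text{for all } z\in\mathcal R(A). \tag{3.2}$$

*Proof.* The kept graph has no cycle of length at most $2h$, since the last edge of such a cycle would have been rejected.

Put $D=(2n)^{1/h}$, so that $D\le2m/n$. Suppose there were more than $2n(D+1)$ edges. Repeatedly deleting vertices of degree at most $D+1$ would leave a nonempty subgraph of minimum degree greater than $D+1$. A breadth-first tree of depth $h$ in that subgraph would contain more than $D^h=2n$ distinct vertices, which is impossible. Hence there are at most $4m+2n\le 6m$ edges. There are also fewer than $2n^2$ admissible pairs. This proves the bound on $N$.

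Sorting takes $O(n^2\log n)$ operations. For each of the $2n$ source vertices, maintain the path distances to all vertices, counted in edges and truncated at $2h$. Each label decreases at most $2h$ times, and each decrease requires one scan of an adjacency list. The total cost is $O(hmn)$, and $h=O(\log n)$.

The bound $\|v\|\le1$ follows from (3.1). Let $M=\max_{v\in V}v^Tz$, which equals $\max_{v\in V}|v^Tz|$ by symmetry of $V$. Every admissible $\{y,y'\}$ is joined by at most $2h-1$ kept edges, each with estimate at most $d(y,y')$. Summing along this path gives

$$|(y-y')^Tz|\le(2h-1)\,d(y,y')\,M\le2(2h-1)\|y-y'\|\,M.$$

The vectors $a_i-a_j$ and $a_i+a_j$ form an orthogonal basis of the plane of $S=\{i,j\}$, and both are admissible differences. Therefore $\|P_Sz\|^2\le8(2h-1)^2M^2$ for every $S$, and (3.2) follows. ∎

Let $\mathrm{clip}(t)=\max\{-1,\min\{1,t\}\}$. Algorithm 2 describes one epoch. The list $V$ is built once, and each epoch starts from the output of the previous one.

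---

**Algorithm 2** One epoch of the LTGS method

**Input:** $A$, $b$, $x_0$, the list $V$, a length $T\ge n$, and a distribution $q$ on pairs (by default $q_0$)

1. Set $r_0=b-Ax_0$ and $\rho_0=\max_{v\in V}v^Tr_0$. If $\rho_0=0$, return $x_0$.
2. Set $\eta=\ell/(3\sqrt{\chi T})$, and $w_0(v)=1$ for all $v\in V$.
3. **for** $k=0,\dots,T-1$ **do**
4. Set $u_k=r_k-r_0$ and $\rho_k=\max\big\{\rho_0+\|u_k\|,\ (\|r_0\|^2-\|r_k\|^2)^{1/2}\big\}$.
5. Draw $v_k\in V$ with probability proportional to $w_k$, and draw a pair $S_k'$ from $q$.
6. Apply (2.1) on whichever of $S(v_k)$ and $S'_k$ reduces the residual more. This gives $x_{k+1}$ and $r_{k+1}$.
7. Draw rows $i_1,\dots,i_B$ independently, with $Pr(i)=u_k(i)^2/\|u_k\|^2$, and set
$$\hat u_k=\frac{\|u_k\|^2}{B}\sum_{t=1}^B\frac{e_{i_t}}{u_k(i_t)}\qquad(\hat u_k=0\text{ if }u_k=0).$$
8. For all $v\in V$, set $w_{k+1}(v)=w_k(v)\exp\big(\mathrm{clip}(\eta\, v^T(r_0+\hat u_k)/\rho_k)\big)$.
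9. **end for**
10. Set $\bar x=\big(\sum_{k<T}\rho_k^{-1}x_k\big)\big/\sum_{k<T}\rho_k^{-1}$.

**Output:** whichever of $\bar x$ and $x_T$ has the smaller residual

---

The next lemma shows that clipping incurs an error governed by the variance alone. This is what allows the $B$ sampled rows to cancel the usual logarithmic loss of multiplicative weights.

**Lemma 4.** *Let $X$ have mean $\alpha\in[-1/2,1/2]$ and variance at most $\sigma^2$, and let $Y=\mathrm{clip}(X)$. Then $Ee^{\pm(Y-\alpha)}\le e^{3\sigma^2/2}$.*

*Proof.* We have $|Y-\alpha|\le\min\{|X-\alpha|,3/2\}$ and

$$|X-Y|=(|X|-1)_+\le\big(|X-\alpha|-\tfrac12\big)_+\le\tfrac12(X-\alpha)^2.$$

Thus $|E(Y-\alpha)|\le\sigma^2/2$ and $E(Y-\alpha)^2\le\sigma^2$. Now use $e^t\le1+t+t^2$ for $|t|\le3/2$. ∎

We can now state the main result.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ have full column rank, with $m>n\ge2$. Let $V$ be built from fixed estimates satisfying (3.1), and put*

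$$\Theta=51200\,(2h-1)^2\chi .$$

*For every $b$, every initial guess $x^{(0)}$, every distribution $q$ and every $T\ge n$, the output $x^{(J)}$ of $J$ epochs of Algorithm 2 satisfies*

$$E\|x^{(J)}-x_*\|_{A^TA}^2\le\Big[\min\Big\{(1-\varphi(q))^T,\ \frac{\Theta}{\Gamma T}\Big\}\Big]^J\,\|x^{(0)}-x_*\|_{A^TA}^2. \tag{3.3}$$

*In particular, $T=\lceil4\Theta/\Gamma\rceil$ is an allowed length. With this length and $q=q_0$,*

$$E\|x^{(J)}-x_*\|_{A^TA}^2\le\Big[\min\Big\{\Psi_{TRGS},\ 1-\frac{\Gamma}{5\Theta}\Big\}\Big]^{JT}\,\|x^{(0)}-x_*\|_{A^TA}^2. \tag{3.4}$$

*Moreover, $\Theta=O(\log^3n)$ for all $m>n$, and $\Theta=O(\varepsilon^{-3})$ if $m\ge n^{1+\varepsilon}$ with $0<\varepsilon\le1$.*

*Proof.* See the Appendix.

**Remark 1.** The bound (3.4) is never weaker than that of [1, Theorem 2]. The first bound in (3.3) also holds if (3.1) fails, and another choice of $q$ preserves the one-step guarantee of that distribution instead.

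The second bound in (3.3) needs no good distribution as input. Since $\Gamma\ge\max_q\varphi(q)$, it is within $O(\Theta)$ of the rate of the optimal probabilities of [4].

With $T=\lceil4\Theta/\Gamma\rceil$, one epoch halves the root-mean-square error. LTGS is a two-column method, so Theorem 1(a) shows that this count is optimal in its class up to the factor $O(\Theta)$. For $m\ge n^{1+\varepsilon}$, that factor depends only on $\varepsilon$.

**Remark 2.** We count arithmetic operations, exponentials and random numbers at unit cost, and assume access to both rows and columns of $A$. Each iteration then costs $O(m)$:

- Lines 4–6 cost $O(m+N)=O(m)$. This includes drawing from $q_0$.
- Line 7 costs $O(m+B)$ with the alias method.
- In line 8, $A^T\hat u_k$ involves at most $B$ rows and costs $O(Bn)=O(m)$. Given this vector and $A^Tr_0$, each weight is updated in $O(1)$ operations.

Lines 1 and 10 cost $O(mn)$ per epoch, which is $O(m)$ per iteration because $T\ge n$. With $T=\lceil4\Theta/\Gamma\rceil$, the total cost of reducing the mean squared error by the factor $4^{-J}$ is therefore

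$$O\big(mn\log(n/\beta)+Jm\Theta/\Gamma\big).$$

**Remark 3.** Only the epoch length depends on $\Gamma$. If $\Gamma$ is unknown, proceed in rounds $j=0,1,\dots$. In round $j$, for each $i=0,\dots,j$, run $2^{j-i}$ epochs of length $2^in$.

Let $i_*$ be the least integer with $2^{i_*}n\ge4\Theta/\Gamma$. No epoch increases the error, and round $j=i_*+\lceil\log_2J\rceil$ contains at least $J$ epochs of length $2^{i_*}n$. The factor $4^{-J}$ is thus reached within $(j+1)2^{j+1}n$ iterations, which is

$$O\Big(\frac{J\Theta}{\Gamma}\log\frac{J\Theta}{n\Gamma}\Big).$$

## 4. Examples

The following comparisons are analytical. They concern the worst-case number of steps needed to halve the root-mean-square error, so by Theorem 1 they compare the methods themselves and not only their upper bounds.

We take $m\ge n^{1+\varepsilon}$ with $\varepsilon$ fixed, so that $\Theta=O(1)$. For general $m>n$, the counts for LTGS grow by at most $O(\log^3n)$. All columns have unit norm. Hence $q_0$ is uniform, and volume sampling $q_{vol}$ gives $\{i,j\}$ a probability proportional to $1-(a_i^Ta_j)^2$.

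**Example 4.1** Let $a_i^Ta_j=\theta^{|i-j|}$, where $\theta>0$ and $\theta^2=1-1/n$. This matrix is coherent, with $\delta\ge e^{-1/2}$. The vectors

$$c_1=a_1,\qquad c_i=\frac{a_i-\theta a_{i-1}}{\sqrt{1-\theta^2}}\quad(2\le i\le n)$$

form an orthonormal basis of $\mathcal R(A)$. The first two lie in the plane of $\{1,2\}$, and $c_i$ lies in the plane of $\{i-1,i\}$. Therefore $\sum_{i\ge2}\|P_{\{i-1,i\}}z\|^2\ge\|z\|^2$ on $\mathcal R(A)$, and $\Gamma\ge1/(n-1)$.

For $z=c_n$, only pairs containing $n$ have a nonzero projection, and

$$\|P_{\{j,n\}}z\|^2=\frac{1-\theta^2}{1-\theta^{2(n-j)}}.$$

Since $1-\theta^{2t}\ge(1-\theta^2)t/e$ for $1\le t<n$, we obtain

$$\varphi(q_0)\le\frac{2e(1+\ln n)}{n(n-1)},\qquad \varphi(q_{vol})\le\frac{6e}{n(n+1)}.$$

TRGS thus needs $\Omega(n^2/\log n)$ steps, and volume sampling needs $\Omega(n^2)$. LTGS needs $O(n)$ steps, without being told the order of the columns.

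**Example 4.2** Let $n\ge7$, $0<\lambda\le1/n$ and $0<s^2\le1/n$. Take unit vectors $f_1,f_2,f_3$ with pairwise inner products $-(1-\lambda)/2$. Their Gram matrix has smallest eigenvalue $\lambda$. Let $o_1,o_2,o_3,a_7,\dots,a_n$ be orthonormal and orthogonal to the $f_i$, and set

$$a_{2i-1}=\sqrt{1-s^2}\,o_i+sf_i,\qquad a_{2i}=\sqrt{1-s^2}\,o_i-sf_i\qquad(i=1,2,3).$$

We call $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$ the twin pairs.

Split a unit vector of $\mathcal R(A)$ as $z'+z''$, where $z'$ lies in the span of the first six columns and $z''$ in the span of the others. Some twin pair has squared projection at least $\lambda\|z'\|^2/3$, and some pair has squared projection at least $\|z''\|^2/n$. Hence $\Gamma\ge\lambda/6$.

Now take $z_0=(f_1+f_2+f_3)/\sqrt{3\lambda}$. Each twin pair has $\|P_Sz_0\|^2=\lambda/3$. Every other pair has absolute correlation at most $1/2$, so

$$\|P_Sz_0\|^2\le4s^2\lambda/3\le\lambda/3 .$$

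This projection vanishes unless $S$ meets $\{1,\dots,6\}$, which happens for at most $6n$ pairs. The volume weight of a twin pair is at most $4s^2$, and the total volume weight is at least $n^2/4$. It follows that

$$\varphi(q_0)\le\frac{18\lambda}{n(n-1)},\qquad \varphi(q_{vol})\le\frac{36s^2\lambda}{n}.$$

Finally, suppose that a two-column method uses each column at most $cK/n$ times in expectation during $K$ steps. This covers full sweeps and uniform sampling over pavings into pairs, even if the pavings change adaptively. By (2.3), $E\|z-z_0\|^2\le2cK\lambda/n$, so the method needs $K\ge n/(8c\lambda)$.

| Method | Steps needed to halve the error |
|---|---|
| TRGS | $\Omega(n^2/\lambda)$ |
| Volume sampling | $\Omega(n/(s^2\lambda))$ |
| Any two-column method using each column with frequency $O(1/n)$ | $\Omega(n/\lambda)$ |
| LTGS | $O(1/\lambda)$ |

The gain over TRGS is of order $n^2$, and the gain over volume sampling is unbounded as $s\to0$. In particular, no sharper analysis of the unchanged TRGS method could give Theorem 2.

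## 5. Conclusions

For a matrix of full column rank, the worst-case number of exact two-column steps needed to halve the error is of order $1/\Gamma$. The LTGS method attains this order at $O(m)$ amortized operations per iteration, after a randomized setup that avoids the Gram matrix. Given an estimate of $\Gamma$, the loss is a constant for $m\ge n^{1+\varepsilon}$ and $O(\log^3n)$ in general. The method also retains the TRGS bound.

The constant in $\Theta$ is large and has not been optimized, and we have not run numerical experiments. The optimality statement concerns halving the error from the worst initial guess. It does not cover momentum, over-relaxation or Krylov methods. Whether a constant loss is possible when $m=O(n)$ remains open.

## Appendix

*Proof of Theorem 2.* We first analyze one epoch with a fixed starting point. Let $z_k$ and $\bar z$ be the error vectors of $x_k$ and $\bar x$. Let $E_k$ denote expectation conditional on all draws made before iteration $k$.

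The output has error norm $\min\{\|z_T\|,\|\bar z\|\}$, because $\|r\|^2-\|z\|^2$ is constant. If $\rho_0=0$, then $z_0=0$ by (3.2), so we assume $\rho_0>0$.

**(I) The last iterate.** The step in line 6 is at least as good as the step on $S_k'$. Lemma 1 therefore gives

$$E\|z_T\|^2\le(1-\varphi(q))^T\|z_0\|^2. \tag{A1}$$

**(II) The scores.** The norms $\|z_k\|$ are nonincreasing. Hence $\|u_k\|=\|z_k-z_0\|\le2\|z_0\|$, and

$$D_k:=\|r_0\|^2-\|r_k\|^2=\|z_0\|^2-\|z_k\|^2\le\|z_0\|^2.$$

Also $\rho_0\le\|z_0\|$, since $\|v\|\le1$ on $V$. Thus $\rho_k\le3\|z_0\|$ and

$$\Lambda:=\sum_{k<T}\rho_k^{-1}\ge\frac{T}{3\|z_0\|}. \tag{A2}$$

Define $g_k(v)=v^Tz_k/\rho_k=v^T(r_0+u_k)/\rho_k$. Since $V$ is symmetric, $|v^Tr_0|\le\rho_0$, and so $|g_k(v)|\le1$.

The estimator in line 7 satisfies $E_k\hat u_k=u_k$. The conditional variance of $v^T\hat u_k$ is zero if $u_k=0$, and otherwise it is at most

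$$\frac1B\sum_{i:\,u_k(i)\ne0}\frac{u_k(i)^2}{\|u_k\|^2}\cdot\frac{\|u_k\|^4v(i)^2}{u_k(i)^2}\le\frac{\|u_k\|^2}{B}\le\frac{\rho_k^2}{B}.$$

So the argument of $\mathrm{clip}$ in line 8 has conditional mean $\eta g_k(v)$ and conditional variance at most $\eta^2/B$. Because $T\ge n$ and $\ln(2n)\le1.05\sqrt n$, we have $\eta\le1/2$. With $\kappa=3\eta^2/(2B)$, Lemma 4 yields

$$E_k\frac{w_{k+1}(v)}{w_k(v)}\le e^{\eta g_k(v)+\kappa},\qquad E_k\frac{w_k(v)}{w_{k+1}(v)}\le e^{-\eta g_k(v)+\kappa}. \tag{A3}$$

**(III) Comparison with the best direction.** Put

$$W_k=\sum_vw_k(v),\qquad p_k(v)=\frac{w_k(v)}{W_k},\qquad \xi_k=\sum_vp_k(v)|g_k(v)|.$$

The first inequality in (A3), together with $e^t\le1+\frac32|t|$ for $|t|\le\frac12$, gives

$$E_kW_{k+1}\le W_k\exp\big(\kappa+\tfrac32\eta\,\xi_k\big).$$

Iterating this inequality and the second inequality in (A3) shows that

$$U_1=W_T\exp\Big(-\kappa T-\tfrac32\eta\sum_{k<T}\xi_k\Big),\qquad U_2=\sum_{v\in V}\frac{\exp\big(\eta\sum_{k<T}g_k(v)-\kappa T\big)}{w_T(v)}$$

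satisfy $EU_1\le N$ and $EU_2\le N$.

Let $Z=\frac12\ln(U_1U_2)$. By the Cauchy-Schwarz inequality, $Ee^Z\le N$. Hence $Pr(Z>\ln N+t)\le e^{-t}$ for $t\ge0$. Since $N\le4n^2$, we obtain

$$(EZ_+^2)^{1/2}\le\ln N+\sqrt2\le4\ell. \tag{A4}$$

For every $v\in V$,

$$\exp\Big(\eta\sum_{k<T}g_k(v)-\kappa T\Big)\le U_2W_T=\exp\Big(2Z+\kappa T+\tfrac32\eta\sum_{k<T}\xi_k\Big).$$

By the definition of $\bar x$, we have $\sum_{k<T}g_k(v)=\Lambda\,v^T\bar z$. Taking logarithms and using (A2) gives

$$0\le\max_{v\in V}v^T\bar z\le\frac{3}{2\Lambda}\sum_{k<T}\xi_k+\frac{3\|z_0\|}{T}\Big(\frac{3\eta T}{B}+\frac{2Z_+}{\eta}\Big). \tag{A5}$$

**(IV) The sampled directions.** Let $\zeta_k=(v_k^Tz_k)^2$. The vector $v_k$ has norm at most one and lies in the plane of $S(v_k)$. Line 6 and (2.2) therefore give

$$\zeta_k\le\|P_{S(v_k)}z_k\|^2\le D_{k+1}-D_k.$$

We also have $\zeta_k\le\rho_k^2$ and $D_k\le\rho_k^2$, so $\sqrt{D_k+\zeta_k}+\sqrt{D_k}\le3\rho_k$. It follows that

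$$\frac{\zeta_k}{\rho_k}\le3\big(\sqrt{D_k+\zeta_k}-\sqrt{D_k}\big)\le3\big(\sqrt{D_{k+1}}-\sqrt{D_k}\big).$$

Summing over $k$ gives $\sum_{k<T}\zeta_k/\rho_k\le3\|z_0\|$ for every outcome.

Jensen's inequality gives $\rho_k\xi_k^2\le\rho_k\sum_vp_k(v)g_k(v)^2=E_k(\zeta_k/\rho_k)$. Hence $E\sum_{k<T}\rho_k\xi_k^2\le3\|z_0\|$. By the Cauchy-Schwarz inequality and (A2),

$$E\Big(\frac1\Lambda\sum_{k<T}\xi_k\Big)^2\le E\Big(\frac1\Lambda\sum_{k<T}\rho_k\xi_k^2\Big)\le\frac{9\|z_0\|^2}{T}. \tag{A6}$$

**(V) The average iterate.** The choice $\eta=\ell/(3\sqrt{\chi T})$ gives

$$\frac{3\eta T}{B}\le\sqrt{\chi T},\qquad \frac{8\ell}{\eta}=24\sqrt{\chi T}.$$

Take $L^2$ norms in (A5) and use (A4) and (A6). This yields

$$\Big(E\big(\max_{v\in V}v^T\bar z\big)^2\Big)^{1/2}\le\frac{4.5\,\|z_0\|}{\sqrt T}+75\sqrt{\frac\chi T}\,\|z_0\|\le80\sqrt{\frac\chi T}\,\|z_0\|.$$

Now (3.2) gives

$$E\|\bar z\|^2\le\frac{8(2h-1)^2}{\Gamma}\cdot\frac{6400\,\chi}{T}\|z_0\|^2=\frac{\Theta}{\Gamma T}\|z_0\|^2. \tag{A7}$$

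Together, (A1) and (A7) prove (3.3) for one epoch. Conditioning on the start of each epoch proves it for every $J$.

**(VI) The remaining assertions.** Let $T=\lceil4\Theta/\Gamma\rceil$. Lemma 2 gives $T\ge n$. Since $T\le5\Theta/\Gamma$,

$$\Big(\frac{\Theta}{\Gamma T}\Big)^{1/T}\le4^{-1/T}\le4^{-\Gamma/(5\Theta)}\le1-\frac{\Gamma}{5\Theta}.$$

Combining this with $1-\varphi(q_0)\le\Psi_{TRGS}$ proves (3.4).

For all $m>n$, we have $h\le\lceil\log_2(2n)\rceil$ and $\chi\le1+\ln(2n)$. Hence $\Theta=O(\log^3n)$.

If $m\ge n^{1+\varepsilon}$ with $0<\varepsilon\le1$, then $\ln(2m/n)\ge\varepsilon\ln(2n)$, so $h\le\lceil1/\varepsilon\rceil$. Moreover $B\ge n^\varepsilon/2$, so $\chi\le1+2n^{-\varepsilon}\ln(2n)=O(1/\varepsilon)$. Hence $\Theta=O(\varepsilon^{-3})$. ∎
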